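# The Mildest Observability Conditions for Event-Triggered Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much excitation a sensor network needs to estimate a static parameter under event-triggered communication. The measurement matrices are bounded, but need not be stationary or persistently exciting.

For the consensus+innovations estimator of He, Xing, Wu and Johansson, we give a necessary and sufficient condition for almost-sure convergence from all starting times and initial values. The network converges exactly when the noise-free centralized gradient recursion, run with the smallest of the sensors' step sizes, does. The result covers monotone nonlinear sensors, closed-loop data, and time-varying unbalanced digraphs with a strongly connected set of regularly available links. The step sizes must be slowly varying and square summable, but may have different orders. The smallest must have a divergent sum, and the vanishing thresholds must be summable against it. Let $\lambda(t)$ be the smallest eigenvalue of the pooled Gram matrix. If the smallest step size has order $1/t$, then $\sum_t\lambda(t)/t^2=\infty$ suffices, and no admissible step sizes improve this growth test.

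We then go below this barrier for linear sensors whose noise has a moment of order above two, on uniformly jointly strongly connected digraphs. Our estimator transmits only an estimate and one scalar. With open-loop data it needs no tuning and converges whenever $\lambda(t)\to\infty$, a condition that even a fusion center needs under Gaussian noise. Its squared error is then $O(\log t/\lambda(t/2))$, and each sensor releases $O(\sum_{s\le t}1/\lambda(s))$ messages by time $t$, almost surely.

## I. Introduction

The designer of a sensor network seldom controls what the sensors see. Platforms drift, signals fade, and feedback removes excitation as a plant settles. It therefore matters which measurement sequences allow a network to learn an unknown parameter, especially when its sensors transmit rarely.

### A. Motivation and Challenges

He, Xing, Wu and Johansson [1] studied an estimator in which a sensor transmits only after its estimate has moved by more than a decaying threshold. They proved that both the error and the communication rate vanish. Their observability condition, which they describe as possibly the mildest, asks for a fixed amount of expected collective excitation in every window of a fixed length. They assume asymptotically equal step sizes. They leave nonlinear sensors and time-varying, unbalanced or stochastic graphs for future work.

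This raises two questions. What is the mildest condition for their estimator? What is the mildest condition for any estimator with a decaying communication rate?

There are three obstacles. First, without persistent excitation the error can rotate so as to avoid the direction currently being measured, even though every direction is measured eventually. Second, unbalanced links and unequal step sizes destroy the symmetry behind the usual Lyapunov function. Third, near the limit of identifiability, a sensor cannot tell whether its information in some direction is finite or diverges slowly.

### B. Related Work

Consensus+innovations estimators were analyzed under stationary observation models in [2], [3], and under spatio-temporal excitation conditions in [1], [4]. Sparse communication is studied in [5], [6]. The latter allows step sizes of different orders, on undirected graphs with persistent excitation. Time-varying digraphs are treated under a cooperative excitation condition in [7]. Xie and Guo [8] give a condition for exponential stability of consensus adaptive filters that is also necessary for a class of mixing signals.

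For one sensor, Chen and Guo [9] reduce consistency of the stochastic gradient algorithm to the decay of a matrix product. They prove this decay when the condition number of the Gram matrix grows at most like the power $1/3$ of the logarithm of its trace. Gan and Liu [10] obtain the same exponent for a distributed algorithm on undirected graphs. Non-persistent excitation is also studied in [11]. We make no priority claim for the single-sensor cases of our explicit tests.

Centralized least squares needs much less. The condition $\lambda(t)\to\infty$ suffices in open loop [12]. For bounded regressors, $\log t=o(\lambda(t))$ suffices in closed loop [13]. Xie, Zhang and Guo [14] reach the second condition on undirected graphs by exchanging $M\times M$ matrices at every step. Gram matrices can also be exchanged rarely, using determinant triggers [15]. Like [1], we do not transmit measurements or their matrices.

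### C. Contributions

1. We characterize the convergence of the estimator of [1] by a detectability condition (Theorem 3.1). Within our assumptions, the condition does not depend on the graph, the thresholds or the sensor nonlinearities. It depends on the step sizes only through their minimum. To our knowledge, this equivalence between distributed and centralized convergence, with no excitation hypothesis, is new.

2. We derive explicit tests and identify the growth of $\lambda(t)$ below which no admissible tuning guarantees convergence (Theorem 3.2).

3. For linear sensors, we give an estimator that converges under the centralized conditions of [12], [13] (Theorem 3.3). In open loop, its communication rate is at most a constant times the running average of $1/\lambda$ (Theorem 3.4).

Several tools are classical. Quadratic functions weighted by absolute probabilities are used in [16]. Our detectability argument is a finite-energy relative of the output-injection argument in [17]. The second estimator combines max-consensus with dead-zone corrections [18] and a parameter that grows with accumulated squares, as in [19].

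### D. Paper Organization

Section II formulates the problem. Section III states the results, and Section IV proves them. Section V gives two examples, and Section VI concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_i\in\mathbb R^M$, let $\|\xi\|_\infty=\max_i\|\xi_i\|$. The positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants. Constants in almost-sure (a.s.) order bounds may depend on the sample path.

## II. Preliminaries and Problem Formulation

### A. Graph Preliminaries

There are $N$ sensors, and time is $t=1,2,\dots$. The weights $a_{ij}(t)\ge0$ are deterministic and uniformly bounded, with $a_{ii}(t)=0$. The link $(i,j)$, which carries messages from $j$ to $i$, is *up* when $a_{ij}(t)>0$. No symmetry or balance is assumed.

A sensor *releases* a message when its trigger fires. Its latest released message is delivered once over each outgoing link, as soon as that link is up. On a fixed graph this is ordinary broadcasting. Undetected packet losses are not modeled.

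### B. Problem Setup

The sensors observe an unknown $\theta\in\mathbb R^M$ through
$$y_i(t)=\varphi_i\big(H_i(t)\theta\big)+v_i(t).$$
Sensor $i$ knows $H_i(t)$ and the function $\varphi_i$, which acts entrywise.

**Assumption 2.1.** There are a filtration $\mathcal F(t)$ and a deterministic constant $C$ such that:

(i) $H_i(t)$ is $\mathcal F(t-1)$-measurable, and $\|H_i(t)\|\le C$.

(ii) $v_i(t)$ is $\mathcal F(t)$-measurable, $\mathbb E[v_i(t)\mid\mathcal F(t-1)]=0$, and $\mathbb E[\|v_i(t)\|^2\mid\mathcal F(t-1)]\le C$.

(iii) $\varphi_i$ is continuously differentiable, and $0<\varphi_i'\le C$.

This includes linear sensors and binary sensors with logistic or probit response. The matrices may depend on past noise, as in closed loop. We call the data *open loop* if all $H_i(t)$ are $\mathcal F(0)$-measurable, which covers matrices independent of the noise.

Let $H(t)$ be the vertical stack of the $H_i(t)$, and put
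$$\lambda(t)=\lambda_{\min}\Big(I+\sum_{s\le t}H^{\sf T}(s)H(s)\Big).$$

**Definition 2.1.** Let $K_i(t)$ be the number of messages released by sensor $i$ up to time $t$. The *communication rate* is $\lambda_c(t)=\max_iK_i(t)/t$.

This dominates the degree-weighted rate used in [1]. We seek the weakest conditions on $H$ under which all estimates converge to $\theta$ while $\lambda_c(t)\to0$.

## III. Main Results

### A. Event-triggered consensus+innovations

The following is the estimator of [1], written for the present model.

**Algorithm 1.** Let $\hat x_i$ be the value last released by sensor $i$. At time $t$:

1. Release $x_i(t)$ if $t$ is the starting time or if $\|x_i(t)-\hat x_i\|>f_i(t)$.
2. Using the values $\hat x_j$ after these releases, set
$$x_i(t+1)=x_i(t)+\alpha_i(t)\Big[H_i^{\sf T}(t)\big(y_i(t)-\varphi_i(H_i(t)x_i(t))\big)+\sum_ja_{ij}(t)\big(\hat x_j-x_i(t)\big)\Big].$$

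The step sizes $\alpha_i(t)>0$ and thresholds $f_i(t)\ge0$ are deterministic. Write
$$\gamma(t)=\min_i\alpha_i(t),\qquad\bar\alpha(t)=\max_i\alpha_i(t),\qquad f(t)=\max_if_i(t).$$

**Assumption 3.1.**

(i) $\sum_t\gamma(t)=\infty$ and $\sum_t\bar\alpha(t)^2<\infty$. There is a constant $\kappa$ such that $\alpha_i(s)\le\kappa\alpha_i(t)$ for every $i$, whenever $s$ and $t$ lie in an interval on which $\gamma$ sums to at most $1$.

(ii) $f(t)\to0$ and $\sum_t\gamma(t)f(t)<\infty$.

(iii) There are a strongly connected set of links $\mathcal E_0$ on the $N$ sensors, a number $a>0$, and positive integers $h(t)$ with $h(t)\bar\alpha(t)\to0$, such that for all large $t$,
$$\sum_{s=t}^{t+h(t)-1}a_{ij}(s)\ge a\,h(t)\qquad\text{for all }(i,j)\in\mathcal E_0.$$

**Remark 3.1.** Condition (i) lets each sensor choose its own exponent in $\alpha_i(t)\asymp t^{-\beta_i}$, with $\beta_i\in(1/2,1]$. Condition (iii) holds for every fixed strongly connected digraph.

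Random weights that are independent of the measurement processes are covered by conditioning. Suppose each link of $\mathcal E_0$ has conditional mean weight at least $2a$, given the past weights. Then Azuma's inequality and the Borel–Cantelli lemma give (iii) a.s., with $h(t)=\lceil\bar\alpha(t)^{-1/2}\rceil$.

### B. The exact condition for convergence

**Definition 3.1.** A *finite-energy trajectory* is a sequence $u(t)\in\mathbb R^M$, together with an input $w(t)$, such that
$$u(t+1)=u(t)+\gamma(t)H^{\sf T}(t)w(t)$$
and
$$E_T(u):=\sum_{t\ge T}\gamma(t)\big(\|H(t)u(t)\|^2+\|w(t)\|^2\big)<\infty .$$
A trajectory given from time $T$ on is extended backward with $w=0$. The sequence $H$ is *collectively detectable* if every finite-energy trajectory tends to zero. We denote this event by $\mathcal O$.

If only $w=0$ were allowed, the condition would say that $\lambda(t)\to\infty$. The input accounts for errors that rotate.

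**Theorem 3.1 (Almost-sure convergence).** Let Assumptions 2.1 and 3.1 hold.

(i) The event $\mathcal O$ occurs if and only if, for every $T$,
$$\big(I-\gamma(t)H^{\sf T}(t)H(t)\big)\cdots\big(I-\gamma(T)H^{\sf T}(T)H(T)\big)\to0\qquad\text{as }t\to\infty .$$

(ii) Fix any starting time and initial estimates. Almost surely on $\mathcal O$, Algorithm 1 satisfies $x_i(t)\to\theta$ for all $i$.

(iii) Almost surely off $\mathcal O$, there are arbitrarily large $T$ and signed coordinate vectors $\nu$ with the following property. Algorithm 1, started on the same data from $x_1(T)=\dots=x_N(T)=\theta+\nu$, satisfies
$$\liminf_{t\to\infty}\max_i\|x_i(t)-\theta\|\ge\frac1{8\sqrt M}.$$

*Proof.* See Section IV-B.

**Remark 3.2.** It is remarked in [1] that the step sizes must have the same order, since otherwise a slow sensor's information would be lost. Theorem 3.1 shows that convergence does not require this. A slow sensor gains influence in inverse proportion to its step size, so all data enter with weights of the same order; see (4) below.

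A *block* is an integer interval on which $\gamma$ sums to a value in $[1/2,1]$. Partition the large times into consecutive blocks $I_k$, and put $\Gamma_k=\sum_{t\in I_k}\gamma(t)H^{\sf T}(t)H(t)$.

**Theorem 3.2 (Explicit tests).** Let $H$ be bounded, and let Assumption 3.1(i) hold.

(i) If $\sum_k\lambda_{\min}(\Gamma_k+\Gamma_{k+1})=\infty$, then $H$ is collectively detectable. The converse holds if the second smallest eigenvalue of $\Gamma_k$ is bounded away from zero. In particular, the converse holds if $M=2$ and $\inf_t\|H(t)\|>0$.

(ii) If $\gamma(t)\asymp1/t$ and $\sum_t\lambda(t)/t^2=\infty$, then $H$ is collectively detectable.

(iii) Let $\psi>0$ be such that $\psi(t)/t$ is nonincreasing and $\sum_t\psi(t)/t^2<\infty$. There is a bounded deterministic $H$, with $M=2$ and $\lambda(t)\ge c\,\psi(t)$, that is not collectively detectable for any step sizes satisfying Assumption 3.1(i).

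*Proof.* See Section IV-C.

### C. Convergence at the limit of identifiability

Theorem 3.2 leaves a wide gap between Algorithm 1 and centralized least squares. We close it for linear sensors. Each sensor privately maintains
$$G_i(t)=I+\sum_{s\le t}H_i^{\sf T}(s)H_i(s),\qquad\hat\theta_i(t)=G_i(t)^{-1}\sum_{s\le t}H_i^{\sf T}(s)y_i(s).$$
It also holds a pair $(p_i,x_i)\in\mathbb R\times\mathbb R^M$. Initially $p_i=0$ and $x_i$ is arbitrary. Pairs are ordered lexicographically, and $(p_i(t),x_i(t))$ is the pair at the end of step $t$. The function $q_t$ is specified in Theorem 3.3.

**Algorithm 2.** At time $t$, sensor $i$ does the following.

1. *Adoption.* Keep the largest of its own pair and the pairs last released before $t$ by the sensors $j$ with $a_{ij}(t)>0$.
2. *Correction.* Take an orthonormal eigenbasis of $G_i(t)$. For each basis vector $b$, with eigenvalue $g$, put $d=b^{\sf T}(\hat\theta_i(t)-x_i)$ and test whether
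$$q_t(g)\,d^2>1+p_i.\tag{1}$$
If (1) holds for some $b$, choose one such $b$ and set $x_i\leftarrow x_i+d\,b$ and $p_i\leftarrow p_i+d^2$.
3. *Release.* Release the pair if $t=1$ or if it has changed.

The scalar $p_i$ decides which estimate spreads. It also widens the tolerance in (1) when the sensors keep contradicting one another.

**Assumption 3.2.** The sensors are linear, that is, $\varphi_i(x)=x$. For some $\rho>2$, $\mathbb E[\|v_i(t)\|^\rho\mid\mathcal F(t-1)]\le C$. For some $h_0$, the links that are up at least once in any $h_0$ consecutive steps form a strongly connected digraph.

**Theorem 3.3 (Convergence and convergence rate).** Let Assumptions 2.1 and 3.2 hold.

(i) For open-loop data, take $q_t(g)=g/\log(2+g)$. Then $x_i(t)\to\theta$ for all $i$, a.s. on $\{\lambda(t)\to\infty\}$. Moreover, with $\ell(t)=\log(t+2)$,
$$\|x_i(t)-\theta\|^2=O\big(\ell(t)/\lambda(t/2)\big)\quad\text{a.s.}\tag{2}$$

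(ii) For general data, take $q_t(g)=g/\ell(t)$, where $\ell$ is deterministic and nondecreasing, and $\ell(t)\ge\log(t+2)$. Then $x_i(t)\to\theta$ for all $i$, a.s. on $\{\ell(t)=o(\lambda(t))\}$. If $\ell(t)/\log t\to\infty$, then (2) holds.

(iii) Suppose that $H$ is deterministic, the noise is i.i.d. standard Gaussian, and $\lambda(t)$ is bounded. Then no estimator, even a centralized one, is consistent for all $\theta$.

*Proof.* See Section IV-D.

**Remark 3.3.** Part (iii) is classical and shows that the condition in (i) cannot be weakened. In (i), no sensor needs to know $N$, $h_0$, the noise level or the growth of $\lambda$. For deterministic $H$ with $\lambda(t)\to\infty$ and standard white noise, centralized least squares has mean-square error of order $1/\lambda(t)$. The bound (2) differs from this by a logarithm and a factor two in time.

### D. Communication rate

**Theorem 3.4 (Communication rate decay).**

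(i) Let Assumptions 2.1 and 3.1 hold, and let each $f_i$ be positive and nonincreasing. Whether or not $\mathcal O$ occurs, Algorithm 1 satisfies
$$K_i(t)=O\Big(f_i(t)^{-1}\sum_{s\le t}\alpha_i(s)\Big)\quad\text{a.s.}$$

(ii) In cases (i) and (ii) of Theorem 3.3, Algorithm 2 satisfies $\lambda_c(t)\to0$ a.s. Whenever that theorem asserts (2),
$$\lambda_c(t)=O\Big(\frac1t\sum_{s\le t}\frac1{\lambda(s)}\Big)\quad\text{a.s.}$$

*Proof.* See Section IV-E.

**Remark 3.4.** For Algorithm 1, the thresholds $f_i(t)=t^{-1/2}$ satisfy Assumption 3.1(ii) and give $\lambda_c(t)\to0$ for all exponents $\beta_i\in(1/2,1]$. If $\lambda(t)\asymp t$, the bound for Algorithm 2 is $O(\log t)$ messages per sensor.

## IV. Proofs of the Main Results

### A. The underlying linear recursion

Let $\mathcal U$ be the set of the $2M$ signed coordinate vectors. The first lemma shows that one nonvanishing trajectory prevents others from vanishing.

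**Lemma 4.1.** The norm of every finite-energy trajectory converges. Suppose that $\mathcal O$ fails, and let $C_0>0$. For all large $T$ there is $\nu\in\mathcal U$ such that every finite-energy trajectory $u'$ with $u'(T)=\nu$ and $E_T(u')\le C_0$ satisfies
$$\liminf_{t\to\infty}\|u'(t)\|\ge\frac1{4\sqrt M}.$$

*Proof.* For trajectories $u,u'$ with inputs $w,w'$, the increment of $u^{\sf T}u'$ is
$$\gamma\,w^{\sf T}Hu'+\gamma\,w'^{\sf T}Hu+\gamma^2w^{\sf T}HH^{\sf T}w'.$$
By the Cauchy–Schwarz inequality, the total variation of $u^{\sf T}u'$ on $[T,\infty)$ is at most $C\sqrt{E_T(u)E_T(u')}$. Taking $u'=u$ proves the first claim.

If $\mathcal O$ fails, scaling gives a trajectory with $\|u(t)\|\to1$. For large $T$, some $\nu\in\mathcal U$ satisfies $u(T)^{\sf T}\nu\ge1/(2\sqrt M)$. Since $E_T(u)\to0$, the total variation is at most $1/(4\sqrt M)$ for large $T$. Hence $u(t)^{\sf T}u'(t)\ge1/(4\sqrt M)$ for all $t\ge T$. ∎

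Define $W(t)$ by $W_{ij}=\alpha_ia_{ij}$ for $j\ne i$ and $W_{ii}=1-\alpha_i\sum_ja_{ij}$. For large $t$, this matrix is row stochastic and $W_{ii}\ge1/2$. Put $W(t,s)=W(t-1)\cdots W(s)$, with $W(t,t)=I$.

**Lemma 4.2.** For every sufficiently late block $[s,t)$ and all $i,j$,
$$W(t,s)_{ij}\asymp\frac{\gamma(s)}{\alpha_j(s)},\qquad\sum_{r=s}^{t-1}\sum_kW(t,r+1)_{ik}\,\alpha_k(r)\le C.\tag{3}$$

*Proof.* Put $m_i=1/\alpha_i(s)$, and relabel the sensors so that $m_1\ge\dots\ge m_N$. On the block we have $\alpha_i\asymp1/m_i$, and
$$m_1/(2\kappa)\le t-s\le\kappa m_1.$$
Put $n_i=\lceil m_i/(8N\kappa)\rceil$. Then $2Nn_1\le t-s$ for late blocks.

The windows in Assumption 3.1(iii) have length $o(m_N)$. Tiling by these windows shows that each link of $\mathcal E_0$ has average weight at least $a/2$ on every subinterval of the block of length at least $n_N$.

Consider the Markov chain with successive transition matrices $W(t-1),\dots,W(s)$ and any initial state. Let $P_j(n)$ be its probability of being at $j$ after $n$ steps. Within the block, two facts hold.

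* From state $i$, the chain stays at $i$ for $n$ steps with probability at least $e^{-Cn/m_i}$.
* If $(i,j)\in\mathcal E_0$, its first move from $i$ is to $j$ and occurs within $n_i$ steps with probability at least $e^{-Cn_i/m_i}\,an_i/(2\kappa m_i)\ge c$.

*Upper bounds.* Let $F_k=\{k,\dots,N\}$ and $\bar P_k=\sum_{j\ge k}P_j$. For $k\ge2$, the chain can follow a shortest path of $\mathcal E_0$ out of $F_k$. It therefore leaves $F_k$ within $Nn_k$ steps with probability at least $c$, and remains in $F_k$ for $n$ steps with probability at most $Ce^{-cn/m_k}$. Decomposing by the last entrance into $F_k$ gives
$$\bar P_k(n)\le Ce^{-cn/m_k}+C\sum_{l<n}e^{-c(n-l)/m_k}\sum_{i<k}\frac{P_i(l)}{m_i}.$$

We claim, by induction on $k$, that
$$\sum_{n=0}^{t-s}\frac{\bar P_k(n)}{m_k}\le C,\qquad\frac{\bar P_k(n)}{m_k}\le\frac Cn\quad(1\le n\le t-s).$$
Both bounds hold for $k=1$, because $t-s\le\kappa m_1$. For $k\ge2$, summing the decomposition over $n$ gives the first bound. For the second, split the sum at $l=n/2$.

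* By the first bound for $i<k$, the initial term and the terms with $l\le n/2$ contribute at most $Cm_k^{-1}e^{-cn/(2m_k)}\le C/n$ to $\bar P_k(n)/m_k$.
* By the second bound for $i<k$, the terms with $l>n/2$ contribute at most $(C/n)\,m_k^{-1}\sum_{l\ge0}e^{-cl/m_k}\le C/n$.

The first bound gives the second statement in (3). The second bound, at $n=t-s$, gives $P_j(t-s)\le Cm_j/m_1$.

*Lower bound.* With probability at least $c$, the chain reaches state $1$ within $Nn_1$ steps and stays there for the rest of the block. So $P_1(n)\ge c$ for $n\ge Nn_1$.

Suppose that $P_i(l)\ge cm_i/m_1$ for $l\ge n_0$, and let $(i,j)\in\mathcal E_0$. For $n\ge n_0+n_1$, consider a move from $i$ to $j$ in one of the last $n_j$ steps, followed by a stay at $j$. These events are disjoint, so
$$P_j(n)\ge c\,\frac{m_i}{m_1}\cdot\frac{an_j}{2\kappa m_i}\,e^{-Cn_j/m_j}\ge c\,\frac{m_j}{m_1}.$$
By strong connectivity, this bound reaches every $j$ by step $2Nn_1\le t-s$. Finally, $m_j/m_1=\gamma(s)/\alpha_j(s)$. ∎

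A diagonal subsequence of the first rows of $W(t,s)$, as $t\to\infty$, yields deterministic probability vectors with $\pi(s)^{\sf T}=\pi(s+1)^{\sf T}W(s)$ for all large $s$. By (3) and Assumption 3.1(i), for large $t$ and late blocks $[s,t)$,
$$\pi_i(t+1)\,\alpha_i(t)\asymp\gamma(t),\qquad W(t,s)_{ij}\le C\pi_j(s).\tag{4}$$
Define $V_t(\xi)=\sum_i\pi_i(t)\|\xi_i\|^2$.

Now let $e_i=x_i-\theta$ in Algorithm 1. Then
$$\varphi_i(H_ix_i)-\varphi_i(H_i\theta)=\Lambda_iH_ie_i,$$
where $\Lambda_i(t)$ is the diagonal matrix of mean slopes. It is $\mathcal F(t-1)$-measurable and satisfies $0\prec\Lambda_i\preceq CI$. Any bound on $\|e_i\|$ gives a positive lower bound on $\Lambda_i$. The error obeys
$$e_i(t+1)=(A(t)e(t))_i+\alpha_i\big(H_i^{\sf T}v_i+\varepsilon_i\big),\tag{5}$$
where
$$(A\xi)_i=\sum_jW_{ij}\xi_j-\alpha_iH_i^{\sf T}\Lambda_iH_i\xi_i,\qquad\varepsilon_i=\sum_ja_{ij}(\hat x_j-x_j).$$
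The term $\varepsilon_i(t)$ is $\mathcal F(t-1)$-measurable, and $\|\varepsilon_i(t)\|\le Cf(t)$.

For large $t$, the matrix $W_{ii}I-\alpha_iH_i^{\sf T}\Lambda_iH_i$ has norm at most $W_{ii}$. Hence
$$\|(A\xi)_i\|\le\sum_jW_{ij}\|\xi_j\|.\tag{6}$$

**Lemma 4.3.** Let $T$ be large. Suppose that $\xi(t+1)=A(t)\xi(t)$ and $\Lambda_i(t)\succeq c_0I$ for $t\ge T$, where $c_0>0$. Then $\bar\xi(t)=\sum_i\pi_i(t)\xi_i(t)$ is a finite-energy trajectory, and
$$E_T(\bar\xi)\le C(c_0)\,\|\xi(T)\|_\infty^2.$$
On $\mathcal O$, we have $\xi(t)\to0$. How large $T$ must be does not depend on $c_0$.

*Proof.* Put
$$\mathcal D_i=\sum_ja_{ij}\|\xi_j-\xi_i\|^2+\xi_i^{\sf T}H_i^{\sf T}\Lambda_iH_i\xi_i,\qquad\mathcal D=\sum_i\mathcal D_i.$$
The increment $d_i=(A\xi)_i-\xi_i$ satisfies $\|d_i\|^2\le C\alpha_i^2\mathcal D_i$ and
$$2\xi_i^{\sf T}d_i\le\alpha_i\sum_ja_{ij}\big(\|\xi_j\|^2-\|\xi_i\|^2\big)-\alpha_i\mathcal D_i.$$
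So for large $t$,
$$\|(A\xi)_i\|^2\le\sum_jW_{ij}\|\xi_j\|^2-\tfrac12\alpha_i\mathcal D_i.$$
Multiply by $\pi_i(t+1)$ and sum over $i$ and $t$. By (4),
$$\sum_{t\ge T}\gamma(t)\mathcal D(t)\le C\|\xi(T)\|_\infty^2.\tag{7}$$

Next, let $\Delta(t)=\max_{i,j}\|\xi_i(t)-\xi_j(t)\|^2$. Tile $[T,\infty)$ by windows $J=[t,t+h(t))$. Each lies inside a block, so the step sizes vary by at most a factor $\kappa$ on it. For $r,r'\in J$,
$$\|\xi_i(r)-\xi_i(r')\|^2\le C|J|\,\bar\alpha(t)^2\sum_J\mathcal D\le\frac C{|J|}\sum_J\mathcal D.$$
For $(i,j)\in\mathcal E_0$ we also have $a|J|\min_J\|\xi_i-\xi_j\|^2\le\sum_J\mathcal D$. Strong connectivity now gives $\sum_J\Delta\le C\sum_J\mathcal D$. Therefore
$$\sum_{t\ge T}\gamma(t)\Delta(t)\le C\|\xi(T)\|_\infty^2.\tag{8}$$

By the definition of $\pi$, we have $\bar\xi(t+1)=\bar\xi(t)+\gamma H^{\sf T}w$, where $w$ stacks the vectors
$$w_i=-\frac{\pi_i(t+1)\alpha_i}{\gamma}\,\Lambda_iH_i\xi_i.$$
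By (4), $\|w\|^2\le C\mathcal D$. Also $\|H\bar\xi\|^2\le2\mathcal D/c_0+C\Delta$. The energy bound follows from (7) and (8).

On $\mathcal O$, we get $\bar\xi(t)\to0$. Since $\sum\gamma=\infty$, (8) gives $\liminf\Delta(t)=0$, and hence $\liminf\|\xi(t)\|_\infty=0$. By (6) this norm is nonincreasing, so it tends to zero. ∎

**Lemma 4.4.** Let $z$ solve (5) from $z(T)=0$, with the coefficients $A$ and $\varepsilon$ of a run of Algorithm 1 started no later than $T$. For every $\eta>0$,
$$\mathbb P\Big\{\sup_{t\ge T}\|z(t)\|_\infty>\eta\Big\}\to0\qquad\text{as }T\to\infty,$$
uniformly over such runs.

*Proof.* Let $\tau$ be the first time at which $\|z\|_\infty>1$. For $T\le t<\tau$, (4) and (6) give
$$\mathbb E\big[V_{t+1}(z(t+1))\mid\mathcal F(t-1)\big]\le V_t(z(t))+C\big(\gamma f+\bar\alpha^2\big).$$
Define $\zeta_i(T)=0$ and $\zeta_i(t+1)=(1-\alpha_i)\zeta_i(t)+\alpha_iH_i^{\sf T}v_i$. Then
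$$\mathbb E\big[\|\zeta_i(t+1)\|^2\mid\mathcal F(t-1)\big]\le\|\zeta_i(t)\|^2+C\bar\alpha^2.$$
Fix $\delta>0$. By the maximal inequality for nonnegative supermartingales,
$$\sup_{T\le t\le\tau}V_t(z(t))\le\delta^2\qquad\text{and}\qquad\sup_{t\ge T}\|\zeta(t)\|_\infty\le\delta$$
outside an event of probability at most $C\delta^{-2}\sum_{t\ge T}(\gamma f+\bar\alpha^2)$. This probability tends to zero.

Assume these two bounds, and take $T$ so large that $f\le\delta$ from then on. Set $z=\zeta=0$ before $T$. The difference $\tilde z=z-\zeta$ has no noise term, and (6) gives
$$\|\tilde z_i(r+1)\|\le\sum_jW_{ij}(r)\|\tilde z_j(r)\|+C\delta\,\alpha_i(r).$$
For finite $t$ with $T\le t\le\tau$, iterate this over a block $[s,t)$. By (3) and (4),
$$\|z_i(t)\|\le C\sum_j\pi_j(s)\|z_j(s)\|+C\delta\le C\sqrt{V_s(z(s))}+C\delta\le C\delta.$$
Choose $\delta$ with $C\delta<\min\{1,\eta\}$. Then $\tau=\infty$, and the claim follows. ∎

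### B. Proof of Theorem 3.1

(i) Let $T$ be large and $\xi(t+1)=(I-\gamma H^{\sf T}H)\xi(t)$. Then
$$\|\xi(t+1)\|^2\le\|\xi(t)\|^2-\gamma\|H\xi(t)\|^2.$$
So $\xi$ is a finite-energy trajectory with input $-H\xi$, and $E_T(\xi)\le2\|\xi(T)\|^2$. On $\mathcal O$ it tends to zero. The products therefore vanish for large $T$, and hence for all $T$. Off $\mathcal O$, Lemma 4.1 provides a solution that does not vanish.

(ii) For large $T$, write $e=\xi+z$ on $[T,\infty)$. Here $z$ is as in Lemma 4.4, and $\xi$ solves the homogeneous recursion from $e(T)$. By (6), $\xi$ is bounded. Letting $T\to\infty$ in Lemma 4.4 shows that $e$ is bounded a.s., whether or not $\mathcal O$ occurs.

The $\Lambda_i$ are therefore bounded below along almost every path. By Lemma 4.3, $\xi(t)\to0$ a.s. on $\mathcal O$. Consequently,
$$\mathbb P\big(\mathcal O\cap\{\limsup_t\|e(t)\|_\infty>\eta\}\big)\le\mathbb P\Big\{\sup_{t\ge T}\|z(t)\|_\infty>\eta\Big\}.$$
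The right-hand side tends to zero as $T\to\infty$, for every $\eta>0$.

(iii) For each large $T$, consider the $2M$ runs started at $T$ from $\theta+\nu$, $\nu\in\mathcal U$. Decompose each error as $\xi+z$. Let $\mathcal B_T$ be the event that $\sup_t\|z(t)\|_\infty\le1/(8\sqrt M)$ in all these runs. By Lemma 4.4, $\mathbb P(\mathcal B_T)\to1$, so a.s. $\mathcal B_T$ occurs for infinitely many $T$.

On $\mathcal B_T$ every error has norm at most $2$, so the $\Lambda_i$ have a deterministic lower bound. Lemma 4.3 then gives $\bar\xi(T)=\nu$ and $E_T(\bar\xi)\le C_0$, with $C_0$ independent of $T$. Off $\mathcal O$, and for large such $T$, Lemma 4.1 yields a run with
$$\liminf_t\|\xi(t)\|_\infty\ge\liminf_t\|\bar\xi(t)\|\ge\frac1{4\sqrt M}.$$
Subtracting the bound on $z$ completes the proof. ∎

### C. Proof of Theorem 3.2

(i) Suppose that a finite-energy trajectory has $\|u(t)\|\to1$. Let $E^{(k)}$ be its energy on $I_k\cup I_{k+1}$, and let $u_k$ be its value at the start of $I_k$. On these two blocks, $\|u(t)-u_k\|^2\le CE^{(k)}$. Hence
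$$u_k^{\sf T}(\Gamma_k+\Gamma_{k+1})u_k\le CE^{(k)},$$
and the series in (i) converges.

For the converse, suppose that $\delta_k^2=\lambda_{\min}(\Gamma_k+\Gamma_{k+1})$ is summable. Let $b_k$ be a unit eigenvector for the smallest eigenvalue of $\Gamma_k$. By the hypothesis on the second eigenvalue, a unit minimizer for $\Gamma_k+\Gamma_{k+1}$ lies within $C\delta_k$ of both lines $\mathbb Rb_k$ and $\mathbb Rb_{k+1}$. The angle between these lines is thus at most $C\delta_k$.

Suppose that $u\in\mathbb Rb_k$ and $\|u\|\le1$ at the start of $I_{k+1}$. Let $u^+$ be its orthogonal projection onto $\mathbb Rb_{k+1}$. The equation $\Gamma_{k+1}g=u^+-u$ has a solution $g\perp b_{k+1}$ with $\|g\|\le C\delta_k$.

The input $w(t)=H(t)g$ steers $u$ to $u^+$ during $I_{k+1}$, along a path that stays within $C\delta_k$ of $u^+$. The energy spent is at most
$$C\big(\delta_k^2+\lambda_{\min}(\Gamma_{k+1})\big)\le C\delta_k^2,$$
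and $\|u^+\|^2\ge(1-C\delta_k^2)\|u\|^2$. Start from $u=b_k$ with $k$ large, and repeat. This gives a finite-energy trajectory that does not vanish.

If $M=2$ and $\inf_t\|H(t)\|>0$, the second eigenvalue is at least $\operatorname{tr}\Gamma_k/2\ge c$.

(ii) Suppose again that a finite-energy trajectory has $\|u(t)\|\to1$. For large $t$,
$$\lambda(t)\le1+C\sum_{s\le t}\|H(s)u(s)\|^2+C\sum_{s\le t}\|u(t)-u(s)\|^2.$$
Since $\gamma(r)\le C/r$, the Cauchy–Schwarz inequality gives
$$\|u(t)-u(s)\|^2\le C\sum_{r\ge s}r^{-3/2}\sum_{r<t}r^{-1/2}\|w(r)\|^2\le Cs^{-1/2}\sum_{r<t}r^{-1/2}\|w(r)\|^2.$$
Sum over $s\le t$, divide by $t^2$, and sum over $t$. Exchanging the order of summation yields
$$\sum_t\frac{\lambda(t)}{t^2}\le C+C\sum_r\frac{\|H(r)u(r)\|^2+\|w(r)\|^2}{r}.$$
This is finite because $\gamma(r)\ge c/r$, which contradicts the hypothesis.

(iii) The numbers $\epsilon_j^2=\psi(2^j)/2^j$ are nonincreasing and summable. Give every sensor
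$$H_i(t)=\big[\,1,\ (-1)^j\epsilon_j\,\big]\qquad\text{for }2^j\le t<2^{j+1}.$$
For such $t$ with $j\ge2$, the two preceding dyadic intervals each have length at least $2^{j-2}$. Their rows are bounded and have determinant of modulus at least $\epsilon_j$. Hence $\lambda(t)\ge c\,2^j\epsilon_j^2\ge c\,\psi(t)$.

Take any admissible step sizes. If $I_k\cup I_{k+1}$ lies in one dyadic interval, then $\lambda_{\min}(\Gamma_k+\Gamma_{k+1})=0$. Otherwise it starts in some dyadic interval $j$ and contains $2^{j+1}$, and the test vector $(0,1)$ bounds the eigenvalue by $2N\epsilon_j^2$. Each $j$ arises for at most two values of $k$. The series in (i) therefore converges, and the converse in (i) applies. ∎

### D. Proof of Theorem 3.3

For a unit eigenvector $b$ of $G_i(t)$ with eigenvalue $g$, write $\sigma=b^{\sf T}(\hat\theta_i(t)-\theta)$. Note that $1\le g\le Ct$.

**Lemma 4.5.** In cases (i) and (ii), there is a.s. a finite $B$ such that $q_t(g)\sigma^2\le B^2$ for all $i$, all $t$ and all eigenpairs. In addition, a.s.:

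* in case (i), $q_t(g)\sigma^2\to0$ as $g\to\infty$, uniformly in $t$;
* in case (ii), if $\ell(t)/\log t\to\infty$, then $q_t(g)\sigma^2\to0$ as $t\to\infty$, uniformly over eigenpairs.

*Proof.* Fix $i$ and drop it from the notation. With $S(t)=\sum_{s\le t}H^{\sf T}(s)v(s)$, we have $\hat\theta-\theta=G^{-1}(S-\theta)$.

*Case (ii).* We use [13, Lemma 1]. For bounded predictable vectors $z_s$, and scalar martingale differences $v_s$ with bounded conditional moments of order $\rho>2$, it gives
$$\Big\|\Big(I+\sum_{s\le t}z_sz_s^{\sf T}\Big)^{-1/2}\sum_{s\le t}z_sv_s\Big\|^2=O(\log t)\quad\text{a.s.}$$
Apply this to each row of $H$. Since $G$ dominates the corresponding matrix of each row, $S^{\sf T}G^{-1}S=O(\log t)$. Thus $g\sigma^2=O(\log t)$, which proves both claims.

*Case (i).* Condition on $\mathcal F(0)$. For an integer $k\ge0$, put
$$R(t)=(G(t)+2^kI)^{-1},\qquad Z_k(t)=R(t)S(t).$$
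For $s<t$, we can write $Z_k(t)-Z_k(s)=\sum_rL_rv(r)$ with fixed matrices $L_r$. With $R_s=R(s)$ and $R_t=R(t)$,
$$\sum_rL_rL_r^{\sf T}\preceq(R_s-R_t)R_s^{-1}(R_s-R_t)+R_t(R_t^{-1}-R_s^{-1})R_t=R_s-R_t.$$
The inequalities of Burkholder and Minkowski give
$$\mathbb E\|Z_k(t)-Z_k(s)\|^\rho\le C\big(\operatorname{tr}R_s-\operatorname{tr}R_t\big)^{\rho/2}.$$

We now use Móricz's maximal inequality [20, Theorem 1]. If $\mathbb E|X_t-X_s|^\rho\le F(s,t)^\beta$ for all $s<t$, where $F$ is superadditive and $\beta>1$, then
$$\mathbb E\max_{t\le n}|X_t-X_0|^\rho\le C_{\rho,\beta}F(0,n)^\beta.$$
Applied to each coordinate, it gives $\mathbb E\sup_t\|Z_k(t)\|^\rho\le C2^{-k\rho/2}$.

Put $Y_k=2^k\sup_t\|Z_k(t)\|^2/(k+1)$. Since $\rho>2$, we have $\mathbb E\sum_kY_k^{\rho/2}<\infty$. So the $Y_k$ are finite and tend to zero a.s.

If $2^k\le g<2^{k+1}$, then $|\sigma|\le2\|Z_k(t)\|+\|\theta\|/g$. Hence $q_t(g)\sigma^2\le C(Y_k+2^{-k})$, which proves both claims. ∎

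The proof of (i) and (ii) is now pathwise, and constants may depend on the path. Put $D=Nh_0$. Each sensor's pair is nondecreasing in time. By joint connectivity, within $D$ steps after some sensor holds a pair, every sensor holds a pair at least as large.

A correction changes the error coordinate along $b$ from $\sigma-d$ to $\sigma$. It therefore changes $\|x_i-\theta\|^2$ by
$$-d^2+2\sigma d,\qquad\text{where}\quad\frac{\sigma^2}{d^2}\le\frac{q_t(g)\sigma^2}{1+p_i}\tag{9}$$
by (1). The change is always at most $2Bd^2$. Call the correction *good* if $|\sigma|\le|d|/4$. A good correction reduces the squared error by at least $d^2/2$.

*Step 1: the scalars are bounded.* Suppose that some $p_i$ reaches $16B^2$; otherwise there is nothing to prove. Within $D$ steps all the $p_i$ have reached this value, and by (9) every later correction is good. From then on, $\max_i(p_i+2\|x_i-\theta\|^2)$ is nonincreasing. In either case, $\max_ip_i(t)$ increases to a finite limit $p_\infty$.

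*Step 2: corrections are rare.* Each correction adds $d^2$ to one of the nondecreasing $p_i$. So the sum of $d^2$ over all corrections is at most $Np_\infty$. By (1), a correction at time $t$ has $d^2\ge c/t$. Let $n(t)$ be the number of corrections in the network up to time $t$. Kronecker's lemma gives $n(t)=o(t)$.

Call $t'$ *quiet* if no correction occurs in $[t'-D,t']$. For all large $t$, the interval $[t/2,t]$ contains a quiet time. At a quiet time all sensors hold the same pair $(p',x')$, and (1) fails for every sensor and every basis vector.

Let $Q_i(t)=q_t(G_i(t))$, defined spectrally, and let $\mu(t)=\lambda_{\min}(\sum_iQ_i(t))$. By Lemma 4.5,
$$(x'-\theta)^{\sf T}Q_i(t')(x'-\theta)\le2M(1+p_\infty+B^2).$$
Summing over $i$ gives
$$\|x'-\theta\|^2\le C/\mu(t').\tag{10}$$

*Step 3: convergence.* Every pair held after a quiet time $t'$ arises from $(p',x')$ through a chain of corrections. By (9) and (10), for $t\ge t'$,
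$$\|x_i(t)-\theta\|^2\le C/\mu(t')+2B(p_\infty-p').$$
Since $p'\to p_\infty$ as $t'\to\infty$, it suffices to prove that $\mu(t)\to\infty$. In case (ii), this follows from $\mu\ge\lambda/\ell$.

In case (i), write $q=q_t$ and fix $r\ge1$. Since $q(g)$ increases and $q(g)/g$ decreases, we have $q(g)\ge q(r)\,g/(g+r)$. Thus
$$Q_i(t)\succeq q(r)\big(I-\Pi_i(t)\big),\qquad\Pi_i(t)=r\big(G_i(t)+rI\big)^{-1}.$$
The matrices $\Pi_i(t)$ decrease to a limit $\Pi_i$ with $0\preceq\Pi_i\preceq I$. For $s\le t$,
$$\Pi_i(t)G_i(s)\Pi_i(t)\preceq\Pi_i(t)G_i(t)\Pi_i(t)\preceq rI.$$
Letting $t\to\infty$ shows that the range of $\Pi_i$ lies in the subspace
$$U_i=\{u:\sup_su^{\sf T}G_i(s)u<\infty\}.$$
So $I-\Pi_i$ dominates the orthogonal projection onto $U_i^\perp$.

If $\lambda(t)\to\infty$, then $\bigcap_iU_i=\{0\}$. The sum of these projections is then at least $c_1I$, with $c_1>0$ independent of $r$. Hence $\liminf_t\mu(t)\ge c_1q(r)$. Letting $r\to\infty$ proves that $\mu(t)\to\infty$.

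*Step 4: the rate.* Under the hypotheses for (2), all late corrections are good. In case (ii), this follows directly from Lemma 4.5 and (9). In case (i), the quantities $d^2>1/q(g)$ are summable. So only finitely many corrections have $g$ below any given bound, and Lemma 4.5 and (9) apply again.

In both cases $\mu(t)\ge c\lambda(t)/\ell(t)$, because $g\le Ct$. For large $t$, choose a quiet time $t'\in[t/2,t]$. Following chains of good corrections from $(p',x')$ and using (10), we obtain
$$\|x_i(s)-\theta\|^2+\tfrac12\big(p_i(s)-p'\big)\le\frac{C\ell(t)}{\lambda(t/2)}\qquad\text{for all }s\ge t'.\tag{11}$$
Taking $s=t$ proves (2).

*Part (iii).* If $\lambda$ is bounded, compactness of the unit sphere gives $u\ne0$ with $\sum_t\|H(t)u\|^2<\infty$. The laws of all the measurements under $\theta$ and under $\theta+u$ then differ by a square-summable Gaussian shift, so they are equivalent. No estimator can converge in probability to different constants under equivalent laws. ∎

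### E. Proof of Theorem 3.4

(i) The estimates are bounded a.s., as shown in Section IV-B. Hence
$$\|x_i(s+1)-x_i(s)\|\le C\alpha_i(s)\big(1+\|v_i(s)\|\big).$$
The series $\sum_s\alpha_i(s)\big(\|v_i(s)\|-\mathbb E[\|v_i(s)\|\mid\mathcal F(s-1)]\big)$ converges a.s., because $\sum_s\alpha_i(s)^2<\infty$. So the path length of $x_i$ up to time $t$ is $O(\sum_{s\le t}\alpha_i(s))$. Between two consecutive releases up to time $t$, the estimate moves by more than $f_i(t)$. The bound follows.

(ii) A sensor releases each pair at most once, and only corrections create new pairs. Thus $K_i(t)\le N+n(t)$, which is $o(t)$ by Step 2.

Now suppose that (11) holds. By (1), each correction during $(t,2t]$ increases some $p_i$ by at least $c\,\ell(t)/t$. Therefore, for large $t$,
$$n(2t)-n(t)\le\frac{Ct}{\lambda(t/2)}\le C\sum_{t/4<s\le t/2}\frac1{\lambda(s)}.$$
Summing over dyadic values of $t$ completes the proof. ∎

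## V. Examples

The following examples are derived from the theorems; no simulations are reported.

### A. Example 1

Take linear sensors on any fixed strongly connected digraph. Let $H_1(t)=[\cos\log t,\ \sin\log t]$, and let the other sensors observe nothing. Then $\lambda(t)\asymp t$, as under persistent excitation.

Suppose that all sensors use $\alpha_i(t)=t^{-0.7}$ and $f_i(t)=t^{-1/2}$, the tuning in the first simulation of [1]. Over $I_k\cup I_{k+1}$, the measured direction turns by $O(1/k)$. Hence $\lambda_{\min}(\Gamma_k+\Gamma_{k+1})=O(k^{-2})$. By Theorem 3.2(i), Algorithm 1 fails in the sense of Theorem 3.1(iii).

Now let any one sensor, even one that observes nothing, change its step size to $1/t$. By Theorems 3.2(ii) and 3.1(ii), every sensor converges.

### B. Example 2

Use the matrices from the proof of Theorem 3.2(iii), with $\psi(t)=t/\log^2(t+2)$. Algorithm 1 then fails, in the same sense, for every admissible graph and tuning. Under Assumption 3.2, Algorithm 2 has squared error $O(\log^3t/t)$ and releases $O(\log^3t)$ messages per sensor, almost surely.

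## VI. Conclusion

The question of the mildest observability condition has two answers. For event-triggered consensus+innovations under Assumptions 2.1 and 3.1, it is collective detectability, the same condition as for the centralized gradient recursion with the smallest step size. For linear sensors with open-loop data, it is $\lambda(t)\to\infty$, and this is attained with a decaying communication rate.

Several questions remain open. We prove no convergence rate for Algorithm 1 under detectability alone. We have not shown that the logarithm in (2) or the message count of Algorithm 2 is optimal. We also do not know whether the extra scalar in its messages can be dropped.
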